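# A SHORT PROOF OF THE STRONG ORACLE PROPERTY IN HIGH-DIMENSIONAL ASYMMETRIC LEAST SQUARES REGRESSION

Claude

*Autonomous unpublished manuscript*

Gu and Zou (2016) proved that, for nonconvex penalized sparse asymmetric least squares (SALES) regression and its coupled version (COSALES), the local linear approximation algorithm started at the Lasso reaches the oracle estimator and stays there with high probability. We give one short proof of both theorems. A single inequality places the Lasso and the oracle estimator in the same box, and the algorithm maps this whole box to the oracle estimator. The separate analysis of the oracle coefficients, and with it one of the three exceptional events, is no longer needed. Under the original assumptions and tuning constants, we obtain a sharper probability bound that involves no eigenvalues of the active design. Only two scalar moment generating function bounds are quoted.

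*MSC2010 subject classifications.* 62J07.

*Key words and phrases.* Asymmetric least squares, COSALES, local linear approximation, oracle property, SALES.

## 1. Introduction.

In heteroscedastic data, a covariate may affect the mean of the response, its scale, or both. Asymmetric least squares [Newey and Powell (1987), Efron (1991)] reveals such effects while keeping a differentiable convex loss. Gu and Zou (2016) extended it to high dimensions through the SALES and COSALES regressions, using the Lasso [Tibshirani (1996)] and nonconvex penalties such as SCAD [Fan and Li (2001)] and MCP [Zhang (2010)]. Their main result, Theorem 4, states that the local linear approximation (LLA) algorithm [Zou and Li (2008)] finds the COSALES oracle estimator of the mean and the scale. Their Theorem 2 is the counterpart for SALES.

Their proofs follow the scheme of Fan, Xue and Zou (2014), which is still in use; see, for example, Jacobson (2024). The scheme requires three probability estimates: for the error of the initial estimator, for the gradient at the oracle estimator, and for the smallest active oracle coefficient. Gu and Zou derive the last two from an $L_2$ error bound for the oracle coefficients, which brings in the extreme eigenvalues of the active Gram matrices. Altogether they use seven lemmas, two theorems on the Lasso, and imported Hoeffding and Hanson–Wright inequalities. Later analyses of reweighted $L_1$ methods [Pan, Sun and Zhou (2021), Man et al. (2022)] concern robust losses, random designs and a growing number of iterations. We know of no other proof of the two theorems.

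In this paper we show that the $L_2$ analysis of the oracle coefficients can be removed. First, the oracle estimator satisfies the same coordinatewise inequalities that give the Lasso error bound. It therefore inherits that bound on the same event, and the third probability estimate is unnecessary. Second, the gradient at the oracle estimator is controlled by the Cauchy–Schwarz inequality in the inner product defined by the loss. No Gram matrix is inverted. The argument treats SALES and COSALES at once, and the three cases of the original design condition reduce to one.

The remaining ingredients are known, and we prove what we need of them. The cone argument is standard [Bickel, Ritov and Tsybakov (2009), Ye and Zhang (2010)]. The convexity argument identifying an LLA update is due to Fan, Xue and Zou (2014). Our one concentration lemma is a special case of the Hanson–Wright inequality [Rudelson and Vershynin (2013)]. We prove it by replacing coordinates with Gaussians one at a time, a device found in Ziemann (2025) and, with diagonal terms included, in Skórski (2026).

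Section 2 states the results. Section 3 shows that a misprint in the original statement has to be corrected; it is not used in the proofs, which are in Section 4.

## 2. High-dimensional SALES and COSALES regression.

### 2.1. *Background and setup.*

Let $\mathbf X$ be a fixed $n\times p$ design with rows $\mathbf x_i^{\mathrm T}$ and columns $X_j$, and put $M_0=\max_j n^{-1/2}\|X_j\|_2>0$. For $\tau\in(0,1)$, write

$$\Psi_\tau(u)=|\tau-I(u<0)|u^2,\qquad \underline c=\tau\wedge(1-\tau),\qquad \bar c=\tau\vee(1-\tau).$$

The errors $\varepsilon_i$ are i.i.d., nondegenerate and sub-Gaussian, that is, $\|\varepsilon_1\|_{\rm SG}=\sup_{r\ge1}r^{-1/2}(\mathbb E|\varepsilon_1|^r)^{1/r}<\infty$. Their $\tau$-mean $e_\tau$ solves $\mathbb E\Psi_\tau'(\varepsilon_1-e_\tau)=0$. In each of the following models, the parameter $\theta$ consists of $m$ blocks $\theta_k\in\mathbb R^p$.

*SALES.* Here $y_i=\mathbf x_i^{\mathrm T}\beta^*+\varepsilon_i$ with $e_\tau=0$. The parameter is $\theta=\beta$, and the loss is

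$$\mathcal L_n(\theta)=n^{-1}\sum_{i=1}^n\Psi_\tau(y_i-\mathbf x_i^{\mathrm T}\beta).$$

Set $m=1$, $\mu=2\underline c$, $L=2\bar c$, $\mathbf W=\mathbf I_n$, $z_{1i}=\Psi_\tau'(\varepsilon_i)$ and $\bar K_1=\|z_{11}\|_{\rm SG}$.

*COSALES.* Here $y_i=\mathbf x_i^{\mathrm T}\gamma^*+(\mathbf x_i^{\mathrm T}\omega^*)\varepsilon_i$ with $\mathbb E\varepsilon_i=0$, $\mathbf x_i^{\mathrm T}\omega^*>0$ and $\tau\ne1/2$. The parameter is $\theta=(\gamma,\varphi)$, with $\varphi^*=e_\tau\omega^*$, and the loss is

$$\mathcal L_n(\theta)=n^{-1}\sum_{i=1}^n\{\Psi_{1/2}(y_i-\mathbf x_i^{\mathrm T}\gamma)+\Psi_\tau(y_i-\mathbf x_i^{\mathrm T}\gamma-\mathbf x_i^{\mathrm T}\varphi)\}.$$

Set $m=2$, $\mu=\{1+4\underline c-(1+16\underline c^2)^{1/2}\}/2$, $L=1+2\bar c$, $\mathbf W=\operatorname{diag}(\mathbf x_i^{\mathrm T}\omega^*)$, and

$$z_{2i}=\Psi_\tau'(\varepsilon_i-e_\tau),\quad z_{1i}=\varepsilon_i+z_{2i},\quad \bar K_2=\|z_{21}\|_{\rm SG},\quad \bar K_1=\|\varepsilon_1\|_{\rm SG}+\bar K_2.$$

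In both models, $0<\mu\le L$, and $\mathbf z_k=(z_{k1},\dots,z_{kn})^{\mathrm T}$ has i.i.d. centered entries with sub-Gaussian norm at most $\bar K_k$. Let $\nu_k$ be their standard deviation, and let $M_1=\max_iW_{ii}$. Put

$$A_k=\operatorname{supp}(\theta_k^*),\qquad s_k=|A_k|\ge1,\qquad A=\{(k,j):j\in A_k\},\qquad s=|A|.$$

### 2.2. *Methodology.*

The oracle estimator $\hat\theta^{\rm oracle}$ minimizes $\mathcal L_n$ subject to $\theta_{A^c}=0$. A Lasso estimator $\hat\theta^{\rm lasso}$ is any minimizer of $\mathcal L_n(\theta)+\sum_k\ell_k\|\theta_k\|_1$, where $\ell_k>0$.

Of the nonconvex penalty $p_\lambda$ we use only that

$$p_\lambda'(u)\ge a_1\lambda\quad(0\le u\le a_2\lambda),\qquad p_\lambda'(u)=0\quad(u\ge a\lambda),\tag{2.1}$$

where $a_1>0$, $a>a_2>0$ and $p'_\lambda(0)=p'_\lambda(0+)$. Given $\lambda_k>0$, the LLA algorithm starts at $\hat\theta^0=\hat\theta^{\rm lasso}$ and computes

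$$\hat\theta^{r+1}\in\mathop{\arg\min}_\theta\Big\{\mathcal L_n(\theta)+\sum_{k,j}p_{\lambda_k}'(|\hat\theta^r_{kj}|)\,|\theta_{kj}|\Big\}.\tag{2.2}$$

Write $a_0=1\wedge a_2$, $\lambda=\min_k\lambda_k$, $\ell=\min_k\ell_k$ and $\Lambda=\max_k\ell_k$.

### 2.3. *Theory.*

Let $\Sigma=\mathbf I_m\otimes(n^{-1}\mathbf X^{\mathrm T}\mathbf X)$ and $\mathscr C=\{\delta\ne0:\|\delta_{A^c}\|_1\le3(\Lambda/\ell)\|\delta_A\|_1\}$. Define

$$\kappa=\inf_{\delta\in\mathscr C}\frac{\delta^{\mathrm T}\Sigma\delta}{\|\delta\|_2^2},\qquad \varrho=\inf_{\delta\in\mathscr C}\frac{\delta^{\mathrm T}\Sigma\delta}{\|\delta_A\|_1\|\delta\|_\infty}.$$

The conditions of Gu and Zou (2016) are the following.

(A) $\min_{j\in A_k}|\theta^*_{kj}|>(a+1)\lambda_k$ for each $k$.

(C1) $\kappa>0$ and $\lambda\ge3s^{1/2}\Lambda/(2a_0\mu\kappa)$.

(C2) $\varrho>0$ and $\lambda\ge3\Lambda/(2a_0\mu\varrho)$.

Their third case, in which $\lambda$ is at least the smaller of the two thresholds, falls under (C1) or (C2).

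To state their bound, let $\rho_k$ be the largest eigenvalue of $n^{-1}\mathbf X_{A_k}^{\mathrm T}\mathbf X_{A_k}$. Let $\phi_{\min}$ and $\phi_{\max}$ be the smallest and largest eigenvalues among these $m$ matrices. With an absolute constant $C>0$, put

$$q_k(u)=2\exp\Big(-\frac{Cnu^2}{4M_0^2M_1^2\bar K_k^2}\Big),$$

$$\Gamma_k(x;M,\rho)=2s_k\exp\Big(-\frac{Cnx^2}{\bar K_k^2M^2s_k}\Big)\wedge2\exp\Big(-\frac{C\nu_k^2\,(\sqrt n\,x-\nu_k\sqrt{\rho s_k})_+^2}{\bar K_k^4\rho}\Big).$$

**THEOREM 1** [Gu and Zou (2016), Theorems 2 and 4]. *Assume* (A) *and either* (C1) *or* (C2). *Then $\hat\theta^1=\hat\theta^2=\hat\theta^{\rm oracle}$ with probability at least $1-\pi_1-\pi_2-\pi_3$, where*

$$\begin{aligned}
\pi_1&=\sum_kp\,q_k(\ell_k),\\
\pi_2&=\sum_k\{(p-s_k)q_k(a_1\lambda)+\Gamma_k(Q\lambda;M_0M_1,M_1^2\rho_k)\},\\
\pi_3&=\sum_k\Gamma_k(\mu\phi_{\min}R/m;M_0M_1,M_1^2\rho_k),
\end{aligned}$$

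*$Q=a_1\mu\phi_{\min}/(2mLM_0\phi_{\max}^{1/2})$ and $R=\min_{(k,j)\in A}(|\theta^*_{kj}|-a\lambda_k)$.*

**REMARK 1.** We have corrected two misprints. The original condition (C2′) has $\mathbf X^{\mathrm T}\omega^*$ for $\mathbf X\omega^*$. Also, $\nu_k$ is printed there as a variance, although the original proof divides by it to obtain unit variance, and so uses it as a standard deviation. Section 3 shows that the statement with variances is false.

We prove the following stronger statement.

**THEOREM 2.** *Under the assumptions of Theorem* 1, *with probability at least $1-\pi_1-\pi_2^*$ we have $\hat\theta^r=\hat\theta^{\rm oracle}$ for all $r\ge1$, where*

$$\pi_2^*=\sum_k\{(p-s_k)q_k(a_1\lambda)+\Gamma_k(T;M_1,M_1^2)\},\qquad T=\frac{a_1\lambda}{2M_0}\Big(\frac{\mu}{mL}\Big)^{1/2}.$$

*Moreover, $\pi_2^*\le\pi_2$.*

For normalized designs, $\pi_2^*$ can often be dropped as well.

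**COROLLARY 1.** *Assume* (A), (C1) *and $a_0M_0^2(\mu+\sqrt{\mu L})<3a_1$. Then, with probability at least $1-\pi_1$, we have $\hat\theta^r=\hat\theta^{\rm oracle}$ for all $r\ge1$.*

For COSALES, $\mu<0.4$ and $L<3$, so $\mu+\sqrt{\mu L}<3/2$. When $M_0\le1$, the last assumption therefore holds for SCAD ($a_0=a_1=1$) and for MCP with concavity parameter at least 2 ($a_0=1$, $a_1=1/2$).

## 3. An example: Variance versus standard deviation.

**EXAMPLE 1.** Consider COSALES with the SCAD penalty and a fixed $\tau\neq1/2$. Let $n\ge8N$, $p=N+2$, and let $\mathbf u_1,\dots,\mathbf u_n$ be the standard basis of $\mathbb R^n$. Take

$$X_j=N\sqrt{\frac n2}\,(\mathbf u_{2j-1}-\mathbf u_{2j})\ \ (j\le N),\qquad X_{N+1}=N\sum_{i\le n}\mathbf u_i,\qquad X_{N+2}=\sqrt{\frac{nN}2}\sum_{i\le2N}\mathbf u_i.$$

Let $\gamma_j^*=1$ for $j\le N$ and $\omega^*_{N+1}=1/N$, with all other coefficients zero. Then $\mathbf W=\mathbf I_n$, $M_0^2=\phi_{\min}=\phi_{\max}=N^2$ and $\kappa\ge N^2/2$. Let $\varepsilon_i=\pm\sigma$ with equal probabilities, where $\sigma=N^{-1/5}$. Set all four tuning parameters to $\lambda=\sigma N^{7/5}n^{-1/2}$. We let $n\to\infty$ and then $N\to\infty$, so (A) and (C1) eventually hold.

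The terms $\pi_1$, $(p-s_k)q_k(a_1\lambda)$ and $\pi_3$ tend to zero. If $\nu_k$ were a variance, it would be a constant multiple of $\sigma^2$, while $\bar K_k$ is a constant multiple of $\sigma$. The remaining terms of $\pi_2$ would then be at most $2\exp\{-c(N^{1/5}-c'N^{1/10})_+^2\}$ for constants $c,c'>0$. The claimed probability would thus tend to one, whatever the value of $C$.

However, by strict convexity, the oracle residuals $y_i-\mathbf x_i^{\mathrm T}\hat\gamma^{\rm oracle}$ in rows $2j-1$ and $2j$ both equal $\bar\varepsilon_j=(\varepsilon_{2j-1}+\varepsilon_{2j})/2$, for $j\le N$. The other residuals equal $\varepsilon_i$. Hence the sample $\tau$-mean of all residuals, $\hat e=N\hat\varphi^{\rm oracle}_{N+1}$, tends in probability to $e_\tau=(2\tau-1)\sigma$ as $n\to\infty$. Furthermore,

$$\frac{\partial\mathcal L_n}{\partial\varphi_{N+2}}(\hat\theta^{\rm oracle})=-\sqrt{\frac{2N}n}\sum_{j\le N}\Psi_\tau'(\bar\varepsilon_j-\hat e).$$

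Now $\mathbb E\Psi'_\tau(\bar\varepsilon_j-e_\tau)=\Psi_\tau'(-e_\tau)/2$ is a nonzero multiple of $\sigma$. By the law of large numbers, the derivative has exact order $\sigma N^{3/2}n^{-1/2}=N^{1/10}\lambda$. SCAD weights never exceed $\lambda$. So, with probability tending to one, the oracle estimator solves no problem of the form (2.2).

## 4. Proofs.

We first record the only property of the loss that is needed. Let $\mathbf g$ be the vector with blocks $\mathbf g_k=n^{-1}\mathbf X^{\mathrm T}\mathbf W\mathbf z_k$.

**LEMMA 1.** *We have $\nabla\mathcal L_n(\theta^*)=-\mathbf g$. For any $\theta,\theta'$, there is a symmetric matrix $\mathbf G\succeq\mu\Sigma$, with diagonal entries at most $LM_0^2$, such that*

$$\nabla\mathcal L_n(\theta)-\nabla\mathcal L_n(\theta')=\mathbf G(\theta-\theta').$$

PROOF. The function $\Psi_\tau'$ is positively homogeneous, which gives the first claim. Its difference quotients lie in $[2\underline c,2\bar c]$. The identity therefore holds with $\mathbf G=n^{-1}\sum_i\mathbf H_i\otimes\mathbf x_i\mathbf x_i^{\mathrm T}$, where, for some $h_i\in[2\underline c,2\bar c]$,

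$$\mathbf H_i=h_i\quad\text{(SALES)},\qquad \mathbf H_i=\begin{pmatrix}1+h_i&h_i\\h_i&h_i\end{pmatrix}\quad\text{(COSALES)}.$$

The matrix $\mathbf H_i$ increases with $h_i$ in the semidefinite order, and its smallest eigenvalue at $h_i=2\underline c$ is $\mu$. Its diagonal entries are at most $L$. □

The next lemma is deterministic. Let $\mathbf P_k$ be the orthogonal projection onto the column space of $\mathbf X_{A_k}$, and define

$$\begin{aligned}
\mathcal E_1&=\{\|\mathbf g_k\|_\infty\le\ell_k/2\text{ for all }k\},\\
\mathcal E_2&=\{\|\mathbf g_{A^c}\|_\infty<a_1\lambda/2\}\cap\{\|\mathbf P_k\mathbf W\mathbf z_k\|_2\le\sqrt n\,T\text{ for all }k\}.
\end{aligned}$$

**LEMMA 2.** *Under the assumptions of Theorem* 1, *on $\mathcal E_1\cap\mathcal E_2$ we have $\hat\theta^r=\hat\theta^{\rm oracle}$ for all $r\ge1$.*

PROOF. Since $\|\delta_A\|_1\|\delta\|_\infty\le\sqrt s\|\delta\|_2^2$, we have $\varrho\ge\kappa/\sqrt s$. Thus (C1) implies (C2), which we now assume. By Lemma 1, $\mathcal L_n$ is convex, and it is strongly convex on $\{\theta_{A^c}=0\}$ because $\varrho>0$. So the oracle estimator exists, is unique, and satisfies $\nabla_A\mathcal L_n(\hat\theta^{\rm oracle})=0$. Consider the box

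$$\mathcal B=\{\theta:\|\theta-\theta^*\|_\infty\le a_0\lambda\}.$$

*Step 1: Both $\hat\theta^{\rm lasso}$ and $\hat\theta^{\rm oracle}$ lie in $\mathcal B$.* Let $\theta$ be either estimator, let $\delta=\theta-\theta^*$, and write $\nabla\mathcal L_n(\theta)=\mathbf G\delta-\mathbf g$ by Lemma 1. Then

$$\delta_{kj}\nabla_{kj}\mathcal L_n(\theta)\le\begin{cases}\ell_k|\delta_{kj}|,&(k,j)\in A,\\-\ell_k|\delta_{kj}|,&(k,j)\notin A.\end{cases}$$

For the Lasso, this follows from the Karush–Kuhn–Tucker conditions. For the oracle estimator, the gradient vanishes on $A$ and $\delta$ vanishes off $A$. Summing and using $\mathcal E_1$ gives

$$0\le\mu\,\delta^{\mathrm T}\Sigma\delta\le\delta^{\mathrm T}\{\nabla\mathcal L_n(\theta)+\mathbf g\}\le\tfrac32\Lambda\|\delta_A\|_1-\tfrac12\ell\|\delta_{A^c}\|_1.$$

Hence either $\delta=0$, or $\delta\in\mathscr C$ and $\|\delta\|_\infty\le3\Lambda/(2\mu\varrho)\le a_0\lambda$.

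*Step 2: The gradient at $\hat\theta^{\rm oracle}$ is small.* Take $\theta=\hat\theta^{\rm oracle}$ above, and put $\|\delta\|_{\mathbf G}^2=\delta^{\mathrm T}\mathbf G\delta$. We have $\delta^{\mathrm T}\nabla\mathcal L_n(\theta)=0$ and $\mathbf X\delta_k=\mathbf P_k\mathbf X\delta_k$. So, on $\mathcal E_2$,

$$\|\delta\|_{\mathbf G}^2=\delta^{\mathrm T}\mathbf g=n^{-1}\sum_k\langle\mathbf X\delta_k,\mathbf P_k\mathbf W\mathbf z_k\rangle\le T\sqrt{m\,\delta^{\mathrm T}\Sigma\delta}\le T\sqrt{m/\mu}\,\|\delta\|_{\mathbf G}.$$

By the definition of $T$, this gives $M_0\sqrt L\,\|\delta\|_{\mathbf G}\le a_1\lambda/2$. The Cauchy–Schwarz inequality for the form $\mathbf G$ bounds each entry of $\mathbf G\delta$ in absolute value by $M_0\sqrt L\,\|\delta\|_{\mathbf G}$. Therefore

$$\|\nabla_{A^c}\mathcal L_n(\hat\theta^{\rm oracle})\|_\infty\le\|\mathbf g_{A^c}\|_\infty+M_0\sqrt L\,\|\delta\|_{\mathbf G}<a_1\lambda.\tag{4.1}$$

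*Step 3: The update maps all of $\mathcal B$ to $\hat\theta^{\rm oracle}$.* Suppose $\hat\theta^r\in\mathcal B$. By (A) and (2.1), the weights $w_{kj}=p'_{\lambda_k}(|\hat\theta^r_{kj}|)$ vanish on $A$ and are at least $a_1\lambda$ off $A$. By convexity, every $\theta$ satisfies

$$\mathcal L_n(\theta)+\sum_{k,j}w_{kj}|\theta_{kj}|\ge\mathcal L_n(\hat\theta^{\rm oracle})+\sum_{(k,j)\notin A}\{a_1\lambda-|\nabla_{kj}\mathcal L_n(\hat\theta^{\rm oracle})|\}\,|\theta_{kj}|,$$

with equality at $\theta=\hat\theta^{\rm oracle}$. By (4.1), every minimizer in (2.2) vanishes off $A$, and so equals $\hat\theta^{\rm oracle}$.

Steps 1 and 3 give the lemma by induction on $r$. □

It remains to bound the probabilities of the two events. We quote two scalar facts [Vershynin (2012), Lemmas 5.5, 5.14, 5.15 and Remark 5.18]. There is an absolute constant $c\ge1$ such that every centered $z$ with variance $\nu^2$ and $\|z\|_{\rm SG}\le K$ satisfies

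$$\mathbb Ee^{\alpha z}\le e^{cK^2\alpha^2}\quad(\alpha\in\mathbb R),\qquad \mathbb Ee^{b(z^2-\nu^2)}\le e^{c^2K^4b^2}\quad\big(|b|\le(cK^2)^{-1}\big).\tag{4.2}$$

We take $C=1/(128c^2)$.

**LEMMA 3.** *Let $\mathbf z$ consist of $n$ independent copies of such a variable, with $\nu>0$. Let $\mathbf B$ be a fixed matrix with operator norm at most* 1 *and rank at most $d$, where $d\ge1$. For $t>0$,*

$$\mathrm P(\|\mathbf B\mathbf z\|_2\ge t)\le2\exp\Big(-\frac{Ct^2}{K^2d}\Big)\wedge\exp\Big(-\frac{C\nu^2(t-\nu\sqrt d)_+^2}{K^4}\Big).$$

PROOF. Let $v=4cK^2\ge\nu^2$, and let $Y_1,\dots,Y_n$ be i.i.d. $N(0,v)$, independent of $\mathbf z$. The function $f(x)=-x-\frac12\log(1-2x)$ satisfies $x^2\le f(x)\le2x^2$ on $[0,1/4]$. For $\alpha\in\mathbb R$ and $0\le b\le1/(4v)$, the Cauchy–Schwarz inequality and (4.2) give

$$\log\mathbb Ee^{\alpha z_i+b(z_i^2-\nu^2)}\le\frac{v\alpha^2}2+v^2b^2\le\frac{v\alpha^2}{2(1-2bv)}+f(bv)=\log\mathbb Ee^{\alpha Y_i+b(Y_i^2-v)}.$$

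Let $\mathbf D=\mathbf B^{\mathrm T}\mathbf B$. With the other coordinates fixed, $b\,\mathbf z^{\mathrm T}\mathbf D\mathbf z$ is a quadratic in $z_i$ with leading coefficient $bD_{ii}\in[0,b]$. We may therefore apply the last display conditionally, one coordinate at a time, to obtain

$$\mathbb Ee^{b(\mathbf z^{\mathrm T}\mathbf D\mathbf z-\nu^2\operatorname{tr}\mathbf D)}\le\mathbb Ee^{b(\mathbf Y^{\mathrm T}\mathbf D\mathbf Y-v\operatorname{tr}\mathbf D)}=e^{\operatorname{tr}f(bv\mathbf D)}\le e^{2b^2v^2d}.$$

Here we diagonalized $\mathbf D$, which has at most $d$ nonzero eigenvalues, all in $[0,1]$. By Markov's inequality,

$$\mathrm P(\|\mathbf B\mathbf z\|_2\ge t)\le\exp\{-b(t^2-\nu^2d)+2b^2v^2d\}.$$

For $b=1/(4vd)$, the exponent is at most $3/8-t^2/(4vd)$, which gives the first bound. For the second, we may assume $u=1-\nu\sqrt d/t>0$. Then $t^2-\nu^2d\ge ut^2$ and $d\le t^2/\nu^2$. For $b=u\nu^2/(4v^2)$, the exponent is thus at most $-\nu^2u^2t^2/(8v^2)$, as required. □

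PROOF OF THEOREMS 1 AND 2. Lemma 3 with $\mathbf B=X_j^{\mathrm T}\mathbf W/(\sqrt nM_0M_1)$ and $d=1$ gives

$$\mathrm P(|g_{kj}|\ge u/2)\le q_k(u),\qquad u>0.$$

With $\mathbf B=\mathbf P_k\mathbf W/M_1$ and $d=s_k$, it gives

$$\mathrm P(\|\mathbf P_k\mathbf W\mathbf z_k\|_2\ge\sqrt n\,T)\le\Gamma_k(T;M_1,M_1^2).$$

By the union bound, $\mathrm P(\mathcal E_1^c)\le\pi_1$ and $\mathrm P(\mathcal E_2^c)\le\pi_2^*$. Lemma 2 now gives the probability bound of Theorem 2.

Finally, $\Gamma_k(x;M,\rho)$ is a nonincreasing function of the two ratios $x/M$ and $x/\sqrt\rho$. Since $\mu\le L$ and $\phi_{\min}\le M_0^2\wedge\rho_k$,

$$Q\lambda=T\Big(\frac{\mu}{mL}\Big)^{1/2}\frac{\phi_{\min}}{\phi_{\max}^{1/2}}\le T\phi_{\min}^{1/2}\le T(M_0\wedge\rho_k^{1/2}).$$

Hence $\Gamma_k(T;M_1,M_1^2)\le\Gamma_k(Q\lambda;M_0M_1,M_1^2\rho_k)$. So $\pi_2^*\le\pi_2$, and Theorem 1 follows. □

PROOF OF COROLLARY 1. The event $\mathcal E_2$ was used only to obtain (4.1), so it suffices to prove (4.1) on $\mathcal E_1$. In the notation of Step 2,

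$$\|\delta\|_{\mathbf G}^2=\delta^{\mathrm T}\mathbf g\le\tfrac12\Lambda\sqrt s\,\|\delta\|_2\le\tfrac12\Lambda\sqrt{s/(\mu\kappa)}\,\|\delta\|_{\mathbf G}.$$

By (C1), it follows that $\|\delta\|_{\mathbf G}\le a_0\lambda\sqrt{\mu\kappa}/3$ and $\|\mathbf g\|_\infty\le\Lambda/2\le a_0\lambda\mu\kappa/3$. Testing the definition of $\kappa$ on an active coordinate vector gives $\kappa\le M_0^2$. The middle expression in (4.1) is therefore at most $a_0M_0^2(\mu+\sqrt{\mu L})\lambda/3<a_1\lambda$. □
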